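# Entropy Regularization Can Create Modes in Wasserstein Forecast Combination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cumings-Menon and Shin (2020) combine density forecasts with an entropy regularized Wasserstein barycenter and prove that two Gaussian inputs give a Gaussian output. We ask how much shape preservation survives without normality, for two equally weighted forecasts on the real line. First, we construct one pair of smooth, symmetric, unimodal forecasts whose barycenter is unimodal without regularization but has infinitely many modes at every regularization strength $\gamma>0$. Along a sequence of outcomes $y\to\infty$, its log density has valleys of depth of order $y^2/\gamma$, which is the largest possible order. Second, for any given $\gamma>0$, two log-concave forecasts arbitrarily close to wide Gaussians can produce arbitrarily many modes. Third, two log-concave forecasts never produce a deep valley: between any two points, the combined density is at least $1/11$ of the smaller of its values at those points.

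Key words: Entropy regularization, Wasserstein barycenter, density forecasting, unimodality, log-concavity.

JEL codes: C14, C53

## 1 Introduction

Quantile averaging preserves several features of the forecasts it combines, but the result is sharper than the linear pool (Lichtendahl et al., 2013) and may be too sharp. Cumings-Menon and Shin (2020) treat the quantile average as a Wasserstein barycenter, add an entropy penalty, and tune the penalty by the log score. Their Theorem 1 shows that two Gaussian forecasts then have a Gaussian barycenter. They interpret the penalty as smoothing, and they point out that the method also applies to non-Gaussian forecasts.

This suggests extending their theorem from Gaussian forecasts to log-concave ones, or to symmetric unimodal ones. Both classes are preserved by quantile averaging and by Gaussian smoothing. We show that both extensions fail, already for two equally weighted univariate forecasts, and we determine how badly. In either class the number of modes is unbounded. For symmetric unimodal inputs, the valleys between the modes can have the largest order of depth that the barycenter equations allow. For two log-concave inputs, their depth is bounded by an absolute constant.

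Gaussian barycenters were also computed by Janati et al. (2020), del Barrio and Loubes (2020), and Mallasto et al. (2020). For general inputs on a compact domain, Chizat (2023) proves that the regularized barycenter has a smooth log density. Carlier et al. (2021) bound the Hessian of the log density for strongly log-concave inputs, in the variant that penalizes the entropy of the barycenter alone. The closest work on shape is Zobel and Munk (2026), who characterize the concavity-type constraints that the unregularized univariate barycenter preserves. Lavenant et al. (2026) observe spikes numerically in barycenters for the debiased Sinkhorn divergence, a different objective from which the blur has been removed. We know of no published result showing that the barycenter studied here creates modes, or bounding its distance from unimodality.

Section 2 defines the combination rules. Section 3 states the three theorems. Section 4 relates them to the choice of the regularization strength, and Section 5 concludes. All proofs are in the Appendix.

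## 2 Regularized Wasserstein barycenter and the shape of combined forecasts

Two forecasters report bounded densities $p_1,p_2$ on $\mathbb R$ with finite variances. A density is *symmetric unimodal* if it is even and nonincreasing on $[0,\infty)$. When counting modes, we count strict local maxima.

### 2.1 Quantile aggregation and Gaussian smoothing

The quantile average $q_0$ is the distribution whose quantile function is $(P_1^{-1}+P_2^{-1})/2$, where $P_i$ is the distribution function of $p_i$. It is log-concave if both inputs are, and symmetric unimodal if both inputs are; see Zobel and Munk (2026, Corollary 1.14 and Section 1.8) and the references there. Convolution with a Gaussian preserves both properties and never increases the number of modes (Karlin, 1968; Silverman, 1981).

### 2.2 Regularized Wasserstein barycenter

For $\gamma>0$, let

$$\mathcal W_\gamma^2(p,q)=\inf_\pi\iint\left\{(x-y)^2+\gamma\log\pi(x,y)\right\}\pi(x,y)\,dx\,dy,$$

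where $\pi$ ranges over joint densities with marginals $p$ and $q$. The combined forecast is

$$q_\gamma=\arg\min_q\ \mathcal W_\gamma^2(p_1,q)+\mathcal W_\gamma^2(p_2,q),\tag{1}$$

where $q$ ranges over densities with finite variance. By Lemma 2 in the Appendix, $q_\gamma$ exists, is unique, and is positive and real analytic.

If $p_1=p_2$, then $q_\gamma=p_1*N(0,\gamma/2)$. Regularization is therefore exactly Gaussian smoothing when the forecasters agree. The effects below come from their disagreement.

## 3 Analytical results: Modes created by entropy regularization

The first theorem gives a single pair of forecasts that works for all regularization strengths.

**Theorem 1:** *There are an absolute constant $\kappa>0$ and even $C^\infty$ densities $p_1,p_2$, strictly decreasing on $[0,\infty)$ and with all moments finite, such that the following holds for every $\gamma>0$. There are points $0<c_n<z_n$ with $c_n\to\infty$ and*

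$$q_\gamma(c_n)\le e^{-\kappa c_n^2/\gamma}\,\min\left\{q_\gamma(z_n),\ q_0(c_n),\ p_1(c_n),\ p_2(c_n)\right\}.\tag{2}$$

*In particular, $q_\gamma$ has infinitely many modes for every $\gamma>0$, whereas $q_0$ is symmetric unimodal.*

In the construction, each forecast has a core and a sequence of wide, low shoulders. The regularized coupling matches the inner part of each of forecaster 1's shoulders to the core of the barycenter. As the combined outcome increases, the value matched to it must then jump across that part. The jump produces a large positive second difference in $\log q_\gamma$, and tail estimates show that the result is a valley.

**Remark 1 (on depth).** For any even inputs, Lemma 2 gives $q_\gamma(y)\ge q_\gamma(0)e^{-y^2/\gamma}$. The densities on the right of (2) are bounded, so no even inputs satisfy (2) with $\kappa>1$. The exponent is thus optimal up to the constant. Our constant, about $10^{-23}$, has not been optimized.

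**Simple example.** One shoulder suffices for one deep valley. Let $\gamma=2$ and $\theta=\exp(-10^{-6}R^2)$, and take the three-bin histograms

$$p_1=(1-\theta)\,U[-1,1]+\theta\,U[-R,R],\qquad p_2=(1-10\theta)\,U[-1,1]+10\theta\,U[-R,R].$$

These forecasters disagree only about the probability of a rare event. By Lemma 3, $\log q_\gamma$ has a valley whose depth is at least a constant times $R^2$ once $R$ is large.

New modes do not require irregular tails. They also appear arbitrarily close to the Gaussian case.

**Theorem 2:** *Fix $\gamma>0$, $\tau>1$, $\delta\in(0,1)$ and a positive integer $K$. For every sufficiently large $\sigma$, there are even, strictly log-concave $C^\infty$ densities $p_1,p_2$ such that*

1. *their ratios to the densities of $N(0,\sigma^2)$ and $N(0,\tau^2\sigma^2)$, respectively, lie in $[1-\delta,1+\delta]$ everywhere, and*
2. *$q_\gamma$ has at least $K$ modes.*

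The proof finds the filter through which a small common change in the shape of two wide Gaussians reaches their barycenter. Take $\gamma=2$ and define

$$s_1=\frac2{1+\tau},\qquad s_2=\frac{2\tau}{1+\tau},\qquad e_i(\xi)=\exp\left(-\frac{\xi^2}{2s_i}\right).$$

The filter is convolution with the kernel $G$ whose Fourier transform is

$$\widehat G=\frac{(e_1+e_2)(1-e_1e_2)}{2-e_1^2-e_2^2}.\tag{3}$$

**Remark 2 (on unequal dispersion).** If $\tau=1$, then $G$ is Gaussian. For every $\tau>1$, the function (3) has complex poles, and the response of $G$ to a step oscillates infinitely often. For instance, $\tau=2$ gives $\widehat G=e_2(1+e_2+e_2^2)/(2+e_2^2)$. Nearly flattening the tops of the two Gaussians keeps them log-concave and turns these oscillations into modes.

The modes constructed in Theorem 2 are shallow. The last theorem shows that no pair of log-concave forecasts can behave as in Theorem 1.

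**Theorem 3:** *Let $p_1,p_2$ be log-concave densities. For every $\gamma>0$ and all $y_1<y<y_2$,*

$$q_\gamma(y)\ge\frac1{11}\min\{q_\gamma(y_1),q_\gamma(y_2)\}.$$

The proof first bounds the curvature of the dual potentials, adapting the covariance argument of Chewi and Pooladian (2023). It then writes $q_\gamma$ as a unimodal function times a factor between $2/11$ and $2$. No symmetry or smoothness is assumed.

## 4 On choosing the strength of the regularization

Cumings-Menon and Shin (2020) select $\gamma\ge0$ by maximizing past log scores. For the pair in Theorem 1, any rule that selects a positive value reports a density with infinitely many modes. If the outcome is $c_n$, that density scores at least $\kappa c_n^2/\gamma$ below each forecaster and below the quantile average. Regularization can therefore remove density from a tail outcome, even though it is meant to widen the forecast. This comparison concerns particular rare outcomes and does not rank the rules by expected score.

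The rule $q_0*N(0,\gamma/2)$ is a useful benchmark. It equals $q_\gamma$ for Gaussian inputs with a common variance, and it preserves both shape classes. For symmetric unimodal inputs, its density at $y>0$ is at least $q_0(y)\Pr(-2y\le Z\le0)$, where $Z\sim N(0,\gamma/2)$. As $y\to\infty$, it loses at most $\log2+o(1)$ against $q_0$, in contrast with the quadratic loss in (2).

## 5 Concluding remarks

For two equally weighted univariate forecasts, the Gaussian theorem of Cumings-Menon and Shin (2020) extends neither to log-concave nor to symmetric unimodal densities. Log-concave inputs still give unimodality up to a constant factor, while symmetric unimodal inputs do not.

The examples apply to any even number of forecasters, by repeating each input. Our proof of Theorem 3 uses the fact that there are two inputs. We do not know whether a similar bound holds for three or more, or what the best constant is for two.

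## Appendix

Dividing all variables by $\sqrt{\gamma/2}$ reduces (1) to the case $\gamma=2$. We use this normalization unless stated otherwise, and write $q$ for the barycenter. We rely on four known results.

**Lemma 1:**

(a) (Rüschendorf and Thomsen, 1993; Nutz, 2021, Theorem 2.1.) *Let $\omega$ be a probability measure equivalent to $\mu\otimes\nu$. If some coupling of $\mu$ and $\nu$ has finite Kullback-Leibler divergence from $\omega$, then the minimizing coupling has $\omega$-density $\alpha(x)\beta(y)$, with $\alpha,\beta$ measurable, positive and finite.*

(b) (Brascamp and Lieb, 1976.) *If the density of $X$ on an open interval is $e^{-V}$ times a log-concave function, where $V\in C^2$ and $V''>0$, then $\operatorname{Var}X\le E[1/V''(X)]$.*

(c) (Cramér-Rao inequality.) *If $Y$ has finite variance and density $e^{-V}$ on $\mathbb R$, where $V\in C^2$ and $E|V''(Y)|<\infty$, then $\operatorname{Var}Y\cdot E[V''(Y)]\ge1$.*

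(d) (Landau; see Widder, 1941, Chapter II.) *Let $T$ be continuous and either eventually nonnegative or eventually nonpositive. If the abscissa of convergence of $\int_0^\infty T(z)e^{sz}dz$ is finite, then that real point is a singularity of the transform.*

The next lemma is the usual optimality system (Benamou et al., 2015; Cumings-Menon and Shin, 2020; Chizat, 2023). We prove it because our inputs need not be Gaussian or compactly supported.

**Lemma 2:** *Problem (1) has a unique solution. Its optimal couplings have the form*

$$\pi_i(x,y)=a_i(x)e^{xy-u_i(y)},\qquad u_1(y)+u_2(y)=y^2.\tag{A.1}$$

*Define $\psi_i(y)=\log\int a_i(x)e^{xy}dx$ and $\varphi_i(x)=\log\int e^{xy-u_i(y)}dy$. Then $\psi_i$ is finite, convex and real analytic, and*

$$\log q=\frac{\psi_1+\psi_2}2-\frac{y^2}2,\qquad u_i=\psi_i-\log q,\qquad a_i=p_ie^{-\varphi_i}.\tag{A.2}$$

*Conversely, suppose that joint densities of the form (A.1) have first marginals $p_i$ and a common second marginal, and that $u_i,\varphi_i$ grow at most quadratically. Then the common marginal is the barycenter.*

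Proof: Let $n$ be the standard normal density, and let $\omega_i(x,y)=p_i(x)n(y-x)$. Up to constants, (1) minimizes $J=\sum_i KL(\pi_i|\omega_i)$ over pairs with first marginals $p_i$ and a common second marginal. A finite value of $J$ implies finite second moments. The constraint set is convex and weakly closed. The function $J$ is strictly convex, has weakly compact sublevel sets, and is finite at $\pi_i=p_i\otimes n$. Hence there is a unique minimizer.

As in Csiszár (1975), $q>0$ almost everywhere. Otherwise, mixing in $p_i\otimes n$ with a small weight $t$ would change $J$ by at most $Ct+ct\log t<0$, for some $c>0$. Lemma 1(a) now gives $\pi_i=a_i(x)e^{xy-u_i(y)}$, with $u_i$ finite and $a_i>0$ exactly where $p_i>0$.

Let $\mu_i$ be the uniform density on a bounded set of positive measure on which $\log a_i$ and $\log p_i$ are bounded. Let $\zeta$ be bounded, have integral zero, and vanish outside $\{|y|+|u_1|+|u_2|\le k\}$. The pair $\pi_i+t\mu_i\otimes\zeta$ is feasible for small $|t|$. Differentiating $J$ at $t=0$ gives $\int(y^2-u_1-u_2)\zeta=0$. Since $k$ and $\zeta$ are arbitrary, $u_1+u_2-y^2$ is constant almost everywhere, and we absorb the constant into $a_1$.

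The marginal constraints say that $q=e^{\psi_i-u_i}$ and $a_i=p_ie^{-\varphi_i}$ almost everywhere. The log-Laplace transform $\psi_i$ is therefore finite almost everywhere. By convexity it is finite everywhere, and so it is analytic. Equation (A.2) follows after changes on null sets.

For the converse, $\log(\pi_i/\omega_i)$ is a function of $x$ plus $y^2/2-u_i(y)$, and the terms in $y$ sum to zero. Every feasible pair $\pi'$ with finite $J$ therefore satisfies $J(\pi')-J(\pi)=\sum_iKL(\pi_i'|\pi_i)\ge0$. □

Write $(X_i,Y)$ for a pair with law $\pi_i$. The conditional law $P_y^i$ of $X_i$ given $Y=y$ has density $a_i(x)e^{xy-\psi_i(y)}$, mean $\psi_i'(y)$ and variance $\psi_i''(y)$. We record four consequences.

First, with $m=(\psi_1'+\psi_2')/2$, the derivative $q'=(m-y)q$ is integrable. Thus $q$ vanishes at infinity, and

$$q(t)=\int_t^\infty(y-m(y))\,q(y)\,dy.\tag{A.3}$$

Second, $(\log q)''\ge-1$. With $\ell=m(y)-y$, this gives $1\ge q(y)\int e^{\ell t-t^2/2}dt$, and hence

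$$(m(y)-y)^2\le-2\log q(y).\tag{A.4}$$

Third, if the inputs are even, then uniqueness makes $q$ and $a_i$ even. For $y\ge0$ we then have

$$\psi_i'(y)=E_y^i\big[|X|\tanh(|X|y)\big]\ge0,\qquad(\log q)'(y)\ge-y.\tag{A.5}$$

Fourth, let $a>b$ and $y\le y_0$. Passing from $y_0$ to $y$ multiplies the odds of $\{X\ge a\}$ against $\{X\le b\}$ by at most $e^{-(a-b)(y_0-y)}$. Therefore

$$P_{y_0}^i(X\le b)\ge\tfrac12\quad\Longrightarrow\quad P_y^i(X\ge a)\le e^{-(a-b)(y_0-y)}.\tag{A.6}$$

Comparisons of this kind also underlie the large deviation bounds of Bernton et al. (2022).

The following lemma produces one valley.

**Lemma 3:** *Let $k_1=1$ and $k_2=10$. Consider a sequence of pairs of even inputs, together with numbers $R\to\infty$, $0<r=o(R)$ and $\theta=e^{-\beta R^2}$, where $10^{-6}\le\beta\le2\cdot10^{-6}$. Suppose that, for $i=1,2$,*

$$\Pr(X_i>r)\le k_i\theta,\qquad E[X_i1_{X_i>r}]\le k_i\theta R,\qquad\Pr(X_i\ge R/2)\ge k_i\theta/4.\tag{A.7}$$

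*There is an absolute constant $\kappa_0>0$ such that, far enough along the sequence, there are points $0\le y_*<c<z$ with $R/80<c\le151R$ and*

$$q(y_*)\ge\frac1R,\qquad q(c)\le\theta e^{-\kappa_0R^2},\qquad q(z)\ge\frac\theta{3000R}.$$

Proof: Let $S(t)=\Pr(Y>t)$. All estimates are for large $R$.

*Step 1: Upper bounds in the tail.* By (A.7),

$$\int_t^\infty mq=\frac12\sum_iE[X_i1_{Y>t}]\le rS(t)+10\theta R.$$

Equation (A.3) then gives $S'(t)\le-(t-r)S(t)+10\theta R$. For $t>r$, integrating this inequality over $[(t+r)/2,\,t]$ yields

$$S(t)\le e^{-(t-r)^2/4}+\frac{20\theta R}{t-r}.\tag{A.8}$$

By (A.5), for $t\ge1$ we have $S(t)\ge q(t)\int_0^\infty e^{-ts-s^2/2}ds\ge q(t)/(t+1)$. Since $2\cdot10^{-6}<1/(4\cdot160^2)$, it follows that

$$S(t)\le\frac{30\theta R}t\quad\text{and}\quad q(t)\le40\theta R\qquad\text{for all }t\ge R/160.\tag{A.9}$$

Also, (A.8) gives $S(r+2)<2/5$, while $S(0)=1/2$. Hence some $y_*\in[0,r+2]$ has $q(y_*)\ge1/(10(r+2))\ge1/R$.

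*Step 2: Forecaster 2 puts mass in the tail of $q$.* Let $y_0=R/40$. By (A.5), $\log q(y_0)\ge-\log R-y_0^2/2$. Equations (A.4) and (A.5) give

$$\psi_2'(y_0)\le2m(y_0)\le R/10+o(R).$$

The formula for $\psi_2'$ in (A.5) now shows that $P_{y_0}^2(X>R/4)\le2/5+o(1)$. By (A.6), $P_y^2(X\ge R/2)\le e^{-R^2/320}=o(\theta)$ for all $y\le R/80$. Since $\Pr(X_2\ge R/2)\ge5\theta/2$, we obtain

$$S(R/80)>2\theta.\tag{A.10}$$

*Step 3: Locating $c$ and $z$.* Let $g=\beta R/200$, so that $r<g<R/4$. The function $y\mapsto P_y^1(X>g)$ is continuous and increases from $0$ to $1$. Choose $c$ where it equals $1/2$. Then $S(c)\le2\Pr(X_1>g)\le2\theta$, and (A.10) gives $c>R/80$.

By (A.6), $P_y^1(X\ge R/2)\le e^{-R(c-y)/4}$ for $y\le c$. Splitting the range of $Y$ at $R/160$ and at $c-1$ gives

$$\frac\theta4\le\Pr(X_1\ge R/2)\le e^{-R^2/640}+e^{-R/4}S(R/160)+S(c-1).$$

The first two terms on the right are $o(\theta)$, the second by (A.9). Thus $S(c-1)\ge\theta/5$. Equation (A.9) now gives $c\le150R+1$ and $S(300R)\le\theta/10$. Consequently, some $z\in[c-1,300R]$ has $q(z)\ge\theta/(3000R)$.

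*Step 4: A gap in the conditional law.* Since $P_y^1(X>r)$ increases in $y$ and $S(0)=1/2$, we have $P_0^1(X>r)\le2\theta$. By symmetry, $P_0^1(0\le X\le r)\ge1/4$. Therefore

$$\frac{P_c^1(r<X\le g)}{P_c^1(0\le X\le r)}\le8\theta e^{gc}\le8\exp\left(-\tfrac{49}{200}\beta R^2\right)\le1.$$

Because $P_c^1(X\le g)=1/2$, it follows that $P_c^1(X\le r)\ge1/4$.

*Step 5: The valley.* Let $t=g/4$. Then

$$\psi_1(c+t)+\psi_1(c-t)-2\psi_1(c)=\log E_c^1e^{tX}+\log E_c^1e^{-tX}\ge t(g-r)-\log8.$$

By (A.2) and the convexity of $\psi_2$,

$$\log\frac{q(c+t)\,q(c-t)}{q(c)^2}\ge\frac{t(g-r)-\log8}2-t^2=\frac{g^2}{16}-o(R^2).$$

Both points $c\pm t$ exceed $R/160$, so (A.9) gives $q(c)\le\theta e^{-g^2/33}$. We may take $\kappa_0=(10^{-6}/200)^2/33$.

Finally, if $z\le c$, then (A.5) would give $q(c)\ge e^{-c}q(z)\ge\theta e^{-O(R)}$, a contradiction. Hence $z>c$. □

**Proof of Theorem 1:** The construction is in the original units. Let $f$ be an even $C^\infty$ density that is strictly decreasing on $[0,400]$, vanishes beyond $400$, and satisfies

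$$\int_{1/2}^\infty f\ge\frac14,\qquad\int_0^\infty xf(x)\,dx\le\frac12.$$

A smooth truncation of the standard normal density has these properties.

Let $(b_n)_{n\ge1}$ be a sequence of powers of two in which each $2^j$, $j\in\mathbb Z$, occurs infinitely often. Set $R_0=\theta_0=1$. Inductively, choose $R_n\ge nR_{n-1}$ so large that $\theta_n=\exp(-b_nR_n^2)$ satisfies $\theta_nR_n^n\le\theta_{n-1}/20$. Then $\sum_{j>n}\theta_jR_j\le\theta_n/19$ for all $n\ge0$. Define

$$p_i(x)=\Big(1-k_i\sum_{n\ge1}\theta_n\Big)f(x)+k_i\sum_{n\ge1}\frac{\theta_n}{R_n}f\Big(\frac x{R_n}\Big).$$

These are even densities that decrease strictly on $[0,\infty)$. The series converges uniformly with all its derivatives. All moments are finite because $\sum_n\theta_nR_n^n<\infty$.

Condition (A.7) holds with $R=R_n$, $r=400R_{n-1}$ and $\theta=\theta_n$. Indeed, the earlier components have no mass beyond $r$. Component $n$ supplies the lower bound and uses at most half of each upper bound. The later components together use at most $1/38$ of each upper bound.

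Now fix $\gamma>0$ and divide the variables by $\sqrt{\gamma/2}$. Condition (A.7) is preserved, with $R=R_n/\sqrt{\gamma/2}$ and $\beta=\gamma b_n/2$. For infinitely many $n$, this $\beta$ lies in $[10^{-6},2\cdot10^{-6}]$, and Lemma 3 applies along those indices.

In the new units, both inputs are at least $\theta f(302)/R$ on $[0,302R]$. The value $q_0(c)$ is the harmonic mean of $p_1(x_1)$ and $p_2(x_2)$, where $x_1,x_2\ge0$ are quantiles of a common level with $x_1+x_2=2c\le302R$. Hence all four terms in the minimum in (2) are at least $\theta/(CR)$, for a constant $C$. For large $R$, the ratio of $q(c)$ to this minimum is at most

$$CRe^{-\kappa_0R^2}\le\exp\left(-\frac{\kappa_0c^2}{2\cdot151^2}\right).$$

Returning to the original units gives (2) with $\kappa=\kappa_0/151^2$.

Since $q_\gamma(z_n)>q_\gamma(c_n)$ and $q_\gamma$ vanishes at infinity, it has a local maximum beyond each $c_n$. These maxima are strict by analyticity, and there are infinitely many because $c_n\to\infty$. □

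For Theorem 2 we first study the kernel in (3).

**Lemma 4:** *For $\tau>1$, equation (3) defines a smooth, even, exponentially decaying function $G$ with integral one. The function $T(z)=\int_z^\infty G$ takes both positive and negative values on every half-line $[z_0,\infty)$.*

Proof: The denominator in (3) has a double zero at the origin, which the numerator cancels, and $\widehat G(0)=1$. It has no zeros where $\operatorname{Re}\xi^2>0$, since there $|e_i|<1$. It has no other zeros on the imaginary axis, since there $e_i>1$. Thus $\widehat G$ is even and holomorphic in a strip around the real axis, with Gaussian decay in that strip. This proves the first assertion.

We next show that $\widehat G$ has a pole. If the denominator vanishes and either $e_1=-e_2$ or $e_1e_2=1$, then $e_1^2=e_2^2=1$. It therefore suffices to find a zero of

$$D(\zeta)=2-e^{-\zeta/s_1}-e^{-\zeta/s_2}$$

at which the two exponentials are not both one.

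Suppose that $\tau=j/k$ in lowest terms. With $w=e^{-\zeta/(js_1)}$, the equation becomes $w^j+w^k=2$. This polynomial equation has degree $j\ge2$ and a simple root at one, so it has a root $w\ne0,1$. Coprimality rules out $w^j=w^k=1$.

Suppose instead that $\tau$ is irrational. Then both exponentials equal one only at $\zeta=0$. If this were the only zero of $D$, Hadamard factorization would give $D(\zeta)=C\zeta e^{A\zeta}$. This is incompatible with $D(\zeta)\to2$ as $\zeta\to+\infty$.

Finally, let $F(s)=\int_0^\infty T(z)e^{sz}dz$. For small $|\operatorname{Re}s|$, integration by parts gives

$$\widehat G(\mathrm is)=1+s\{F(s)-F(-s)\}.$$

This identity continues $F$ meromorphically to $\operatorname{Re}s>0$, with no singularity on the positive real axis. If $T$ were eventually of one sign, Lemma 1(d) would make $F$ entire. Then $\widehat G$ would be entire, a contradiction. □

**Proof of Theorem 2:** We choose the functions $a_i$ in (A.1) first and recover the inputs from them, so that the optimality system holds exactly.

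*Step 1: A convex profile whose filtered version oscillates.* By Lemma 4, there are $z_1<\dots<z_{2K+1}$ at which $T$ alternates strictly in sign. Let $v_L(y)=(L^2-y^2)_+/2$. Then $y^2/2+v_L$ is convex, and

$$y+(G*v_L)'(y)=\int_{|t|>L}t\,G(y-t)\,dt.$$

At $y=L-z_j$, the right side is $LT(z_j)+O(1)$ as $L\to\infty$. Fix $L$ so large that these values alternate in sign.

Mollify $v_L$ with a narrow, even, compactly supported probability kernel, and multiply the result by a constant slightly below one. This gives an even $v\in C_c^\infty$ such that

$$\inf(1+v'')>0,\qquad y+(G*v)'(y)\ \text{alternates strictly in sign at the points }L-z_j.\tag{A.11}$$

*Step 2: The linear system.* Let $Z$ be standard normal and put $H_if(y)=Ef(y+Z/\sqrt{s_i})$, so that $H_i$ has Fourier multiplier $e_i$. Define

$$\widehat w=\frac{e_1-e_2}{2-e_1^2-e_2^2}\,\widehat v,\qquad h_1=v+H_1w,\qquad h_2=v-H_2w.$$

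The singularity at the origin is removable, so $w,h_1,h_2$ are even Schwartz functions. Taking Fourier transforms verifies that

$$\tfrac12(H_1h_1-H_2h_2)=w,\qquad\tfrac12(H_1h_1+H_2h_2)=G*v.\tag{A.12}$$

*Step 3: An expansion.* Let $\mathcal C$ be the space of $C^2$ functions that vanish at infinity together with their first two derivatives, with the uniform $C^2$ norm. Below, $o(1)$ denotes a function that tends to zero in $\mathcal C$, and $\doteq$ denotes equality up to an additive constant.

Suppose that $\eta\to0$, $c\to c_0>0$, and $f\to f_0$ in $\mathcal C$. Then

$$\log\int e^{xy-x^2/(2c)-\eta f(x)}dx\doteq\frac{cy^2}2-\eta\left\{Ef_0(c_0y+\sqrt{c_0}Z)+o(1)\right\}.\tag{A.13}$$

To see this, complete the square. Up to a constant, the left side becomes

$$\frac{cy^2}2+\log\left(1-\eta\,E\tilde f(cy+\sqrt cZ)\right),\qquad\tilde f=\frac{1-e^{-\eta f}}\eta.$$

We have $\tilde f\to f_0$ in $\mathcal C$. The map $(c,f)\mapsto Ef(c\,\cdot+\sqrt cZ)$ is continuous from $(0,\infty)\times\mathcal C$ to $\mathcal C$. Expanding the logarithm and its first two derivatives proves (A.13).

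*Step 4: The exact solution.* Let $\sigma_1=\sigma$ and $\sigma_2=\tau\sigma$. Choose positive numbers $t_1,t_2,\eta$ with

$$t_i(t_i+\eta)=\eta\sigma_i^2,\qquad t_1+t_2+2\eta=2.$$

They exist because, after solving the first equations for $t_i$, the left side of the last is continuous in $\eta$ and runs from $0$ to $\infty$. As $\sigma\to\infty$, we have $\eta\to0$ and $t_i\to s_i$.

Set $a_i(x)=A\exp\{-x^2/(2t_i)-\eta h_i(x/s_i)\}$. Define $\psi_i$, $q$, $u_i$, $\varphi_i$ and $p_i$, in that order, by the formulas of Lemma 2. By (A.13), $\psi_i\doteq t_iy^2/2-\eta\{H_ih_i+o(1)\}$. Equation (A.12) then gives

$$-\log q\doteq\eta\left\{y^2/2+G*v+o(1)\right\},\tag{A.14}$$

$$u_1\doteq(t_1+\eta)\frac{y^2}2-\eta\{w+o(1)\},\qquad u_2\doteq(t_2+\eta)\frac{y^2}2+\eta\{w+o(1)\}.$$

Choose $A$ so that $q$ integrates to one. Each $\pi_i$ in (A.1) is then a joint density with marginals $p_i$ and $q$.

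Apply (A.13) again, with $c=1/(t_i+\eta)$, to compute $\varphi_i$. Since $h_1-H_1w=h_2+H_2w=v$, we obtain

$$-\log p_i(x)\doteq\frac{x^2}{2\sigma_i^2}+\eta\left\{v(x/s_i)+o(1)\right\}.\tag{A.15}$$

The functions $u_i$ and $\varphi_i$ grow quadratically, so Lemma 2 shows that $q$ is the barycenter of $p_1$ and $p_2$.

The inputs are even and smooth. By (A.15) and normalization, their ratios to the two Gaussian densities are $1+O(\eta)$ uniformly. Also,

$$\eta^{-1}(-\log p_i)''(x)\to s_i^{-2}\{1+v''(x/s_i)\}$$

uniformly, so (A.11) makes them strictly log-concave for large $\sigma$. Finally, (A.11) and (A.14) show that $q'$ alternates in sign at $2K+1$ points for large $\sigma$. The analytic function $q$ therefore has at least $K$ strict local maxima. □

**Proof of Theorem 3:**

*Step 1: The bound $0\le u_i''\le2$.* On the interior of the support of $p_i$, the convex function $\varphi_i$ is finite and smooth, and $\varphi_i''(x)=\operatorname{Var}(Y\mid X_i=x)>0$. By (A.2), with $j\ne i$,

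$$u_i''=1+\frac{\psi_i''-\psi_j''}2\le1+\frac{\psi_i''}2.\tag{A.16}$$

Since $E\psi_i''(Y)\le\operatorname{Var}X_i$ for both indices, $u_i''(Y)$ is integrable. Apply Lemma 1(b) to $P_y^i$, whose density is proportional to $p_i(x)e^{xy-\varphi_i(x)}$. Then apply Lemma 1(c) to the law of $Y$ given $X_i$. This gives

$$\psi_i''(y)\le E\left[1/\varphi_i''(X_i)\mid Y=y\right]\le E\big[E[u_i''(Y)\mid X_i]\mid Y=y\big].$$

Let $\Delta=(\psi_i''-2)_+$. By (A.16), $u_i''\le2+\Delta/2$, and hence

$$\Delta(y)\le\tfrac12E\big[E[\Delta(Y)\mid X_i]\mid Y=y\big].$$

Taking expectations gives $E\Delta(Y)\le E\Delta(Y)/2<\infty$, so $\Delta=0$. Thus $u_i''\le2$ for both $i$. Since $u_1''+u_2''=2$, both are also nonnegative.

*Step 2: A bounded factor.* With the convention $e^{-\infty}=0$, define

$$\rho_i(y)=\int_{\mathbb R}e^{xy-u_i(y)-\varphi_i(x)}dx.$$

Fix $y$, and let $d_i(t)=u_i(y+t)-u_i(y)-tu_i'(y)$. The substitution $\xi=x-u_i'(y)$ gives

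$$\rho_i(y)=\int\frac{d\xi}{M_i(\xi)},\qquad M_i(\xi)=\int e^{\xi t-d_i(t)}dt.$$

Because $d_i(t)\le t^2$, we have $M_i(\xi)\ge\sqrt\pi\,e^{\xi^2/4}$, and so $0<\rho_i(y)\le2$.

Since $d_1+d_2=t^2$, some index $i$ has $d_i'(2)\ge2$. For this index, Step 1 gives $d_i'(t)\ge2t-2$ on $[1,2]$ and $d_i'(t)\ge2$ for $t\ge2$. Together with $d_i\ge0$, this implies $d_i(t)\ge(2t-3)_+$. Hence, for $0<\xi<2$,

$$M_i(\xi)\le\frac{2e^{3\xi/2}}{\xi(2-\xi)},$$

and therefore

$$\rho_i(y)\ge\frac12\int_0^2\xi(2-\xi)e^{-3\xi/2}d\xi=\frac{4(1+5e^{-3})}{27}>\frac2{11}.$$

Thus $\rho=\max(\rho_1,\rho_2)$ takes values in $[2/11,\,2]$.

*Step 3: The function $q/\rho_i$ is unimodal.* This is an instance of the variation diminishing property (Karlin, 1968), and we give the short argument. For $t>0$, let

$$I(y)=\int(p_i(x)-t)e^{xy-\varphi_i(x)}dx=e^{u_i(y)}\{q(y)-t\rho_i(y)\}.$$

Suppose that $y_1<y<y_2$ and that $I(y_1)$ and $I(y_2)$ are positive. Then $\{p_i>t\}$ is a bounded interval with endpoints $x_1<x_2$.

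The quantity $e^{x(y-y_1)}$ is a strictly concave power of $e^{x(y_2-y_1)}$. Its chord through the points corresponding to $x_1$ and $x_2$ gives constants $A,B>0$ such that

$$e^{xy}-Ae^{xy_1}-Be^{xy_2}$$

is nonnegative on $[x_1,x_2]$ and nonpositive elsewhere. Multiplying by $(p_i-t)e^{-\varphi_i}$ and integrating gives $I(y)\ge AI(y_1)+BI(y_2)>0$. Every set $\{q/\rho_i>t\}$ is therefore an interval.

*Step 4: Conclusion.* The function $q/\rho=\min_i q/\rho_i$ has the same property, because an intersection of intervals is an interval. For $y_1<y<y_2$, Step 2 now gives

$$q(y)\ge\frac2{11}\,\frac{q(y)}{\rho(y)}\ge\frac2{11}\min_{j=1,2}\frac{q(y_j)}{\rho(y_j)}\ge\frac1{11}\min_{j=1,2}q(y_j).\qquad\square$$
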